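# A Counting Proof of the Guarantees for Wasserstein Online Change Point Detection with Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The WONDER detector monitors a neural-network Wasserstein distance between two sliding windows. Its guarantees on average run length, false alarm probability and detection delay rest on a Rademacher bound for deep networks, which in turn rests on the Ledoux–Talagrand contraction inequality. We give a short, self-contained proof of all three guarantees that assumes neither result. The key step is a count over two signs: taking absolute values of the coefficients cannot make a Rademacher process more likely to exceed a given level. A union bound then shows that a norm-bounded network class of depth $d$ exceeds any level at most $2^d-1$ times as often as the linear class. The assumptions are unchanged, and every bound is at least as strong as the original.

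## 1 Introduction

Online change point detection (CPD) asks for a rule that reacts quickly when the law of a data stream changes and seldom reacts otherwise. Anonymous (2026), which we call the WONDER paper, compares two adjacent windows through a class of Lipschitz neural networks. Its main result consists of three guarantees, its Theorems 4.9–4.11, on the average run length (ARL), the false alarm probability (FAP) and the detection delay.

The difficulty is to show that a deep network of arbitrary width cannot separate two samples from the same law. The WONDER paper imports the necessary complexity bound from Golowich et al. (2018). So does the shortest earlier analysis of such a statistic that we know, that of Ji & Liang (2018). The bound is proved by peeling off layers inside an exponential moment. Each layer uses the contraction inequality for convex increasing functions of a supremum, which Ledoux & Talagrand (1991, Theorem 4.12) prove by a four-case convexity argument. Appendix A.1 discusses earlier work and the ideas we take from it.

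This machinery can be avoided. Every admissible activation is a linear combination of $z$ and $|z|$, and the absolute value can be handled by counting. This note makes the following contributions:

1. **Counting in place of contraction:** We compare the network class with the linear class directly in probability. The comparison uses a few lines of counting and a union bound.
2. **A direct proof of the guarantees:** One symmetrization and the bounded differences inequality, whose short proof we include, complete the argument. The delay bound needs no complexity estimate, so the complexity term drops out of its margin.
3. **A by-product:** The counting lemma also reduces the depth factor from $\sqrt d$ to order $\sqrt{\log d}$. This refinement is in Appendix A.3 and is not used in the main proof.

## 2 Problem formulation

Let $\mathbf z_1,\mathbf z_2,\ldots$ be independent observations in $\mathcal X\subset\mathbb R^p$. Under *the null hypothesis* they all have law $P$, and we write $\mathbb P_\infty$ and $\mathbb E_\infty$. Under *the alternative hypothesis*, written $\mathbb P_\tau$, they have law $P$ before time $\tau$ and law $Q$ from time $\tau$ on. An alarm time $T$ should meet one of two requirements:

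1. *ARL control:* $\mathbb E_\infty[T]\ge\gamma$.
2. *FAP control:* $\mathbb P_\infty(T<\infty)\le\alpha$.

Subject to this, the alarm should come soon after $\tau$.

## 3 The detector

### 3.1 Neural-network Wasserstein distance

Let $\mathcal F_{\rm NN}$ be a nonempty class of real-valued networks with fixed activations,

$$f(\mathbf x)=\mathbf W_d\,\sigma_{d-1}(\mathbf W_{d-1}\cdots\sigma_1(\mathbf W_1\mathbf x)).$$

The population distance, and its estimate from samples $X=(\mathbf x_i)_{i\le n}$ and $Y=(\mathbf y_j)_{j\le m}$, are

$$W_{\rm NN}(P,Q)=\sup_{f\in\mathcal F_{\rm NN}}\{\mathbb E_Pf-\mathbb E_Qf\},\qquad \widehat W[X|Y]=\sup_{f\in\mathcal F_{\rm NN}}\Big\{\frac1n\sum_{i=1}^nf(\mathbf x_i)-\frac1m\sum_{j=1}^mf(\mathbf y_j)\Big\}.$$

### 3.2 Online test

For $t\ge1$ and deterministic thresholds $\nu_t$, set

$$g_t=\widehat W[\mathbf z_t,\ldots,\mathbf z_{t+n-1}\mid\mathbf z_{t+n},\ldots,\mathbf z_{t+n+m-1}],\qquad T=\inf\{t\ge1:g_t>\nu_t\}.$$

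For a change during monitoring, $\tau\ge n+m$, let $t_k=\tau-n-m+k$. When $1\le k\le m$, test $t_k$ has no post-change observation in its first window and exactly $k$ in its second. As in the WONDER paper, the delay is

$$D=\inf\{k\ge1:g_{t_k}>\nu_{t_k}\}-1.$$

## 4 Theoretical analysis

We state the comparison with the linear class, then the concentration bounds, and finally the three guarantees. The proofs are in Appendix A.2.

### 4.1 Assumptions and auxiliary results

The following assumptions are those of the WONDER paper.

**Assumption 4.1 (Network).** Each $\sigma_\ell$ acts coordinatewise, is 1-Lipschitz, and satisfies $\sigma_\ell(cz)=c\,\sigma_\ell(z)$ for $c\ge0$. The weights satisfy $\|\mathbf W_\ell\|_F\le M_\ell$, where $M_\ell>0$.

**Assumption 4.2 (Lipschitzness).** Each $f\in\mathcal F_{\rm NN}$ is 1-Lipschitz on $\mathcal X$.

**Assumption 4.3 (Bounded domain).** For some $B>0$, all $\mathbf x\in\mathcal X$ satisfy $\|\mathbf x\|\le B$.

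Throughout, $\xi_1,\xi_2,\ldots$ are independent uniform signs, independent of the data, and

$$M=\prod_{\ell=1}^dM_\ell,\qquad C_d=2M\big(1+\sqrt{2d\ln2}\big),\qquad s=B\sqrt{\frac1n+\frac1m}.$$

The empirical Rademacher complexity of $X$ is $\hat{\mathcal R}_n=\mathbb E_\xi\sup_f\frac1n\sum_i\xi_if(\mathbf x_i)$. That of $Y$ is denoted $\hat{\mathcal R}_m$.

**Proposition 4.4.** *Let $\mathbf v_1,\ldots,\mathbf v_N\in\mathbb R^p$ and $\rho>0$ satisfy $\sum_i\|\mathbf v_i\|^2\le\rho^2$. Put*

$$Z=\frac1M\sup_{f\in\mathcal F_{\rm NN}}\sum_i\xi_if(\mathbf v_i),\qquad V=\Big\|\sum_i\xi_i\mathbf v_i\Big\|.$$

*Under Assumption 4.1,*

$$\mathbb P(Z>u)\le(2^d-1)\,\mathbb P(V>u)\quad\text{for all }u\in\mathbb R.\tag{1}$$

*Consequently,*

$$\mathbb EZ\le\rho\big(1+\sqrt{2d\ln2}\big).\tag{2}$$

Inequality (2) is the bound of Golowich et al. (2018). The new step is the tail comparison (1).

### 4.2 Concentration bounds

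**Under the null hypothesis:** The first bound below sets the thresholds. The second is included only to recover the data-dependent bound of the WONDER paper as well.

**Theorem 4.5.** *Let the $n+m$ entries of $X$ and $Y$ be i.i.d., and let $\delta\in(0,1]$. Under Assumptions 4.1–4.3, each of the following holds with probability at least $1-\delta$:*

$$\widehat W[X|Y]\le\psi(\delta):=s\big(C_d+\sqrt{2\ln(1/\delta)}\big),\tag{3}$$

$$\widehat W[X|Y]\le2(\hat{\mathcal R}_n+\hat{\mathcal R}_m)+3s\sqrt{2\ln(1/\delta)}.\tag{4}$$

**Under the alternative hypothesis:** Here the complexity of the class plays no role.

**Theorem 4.6.** *Let the entries of $X$ and $Y$ be independent. Suppose that $\epsilon m$ entries of $Y$ have law $Q$ and all other entries of $X$ and $Y$ have law $P$. Under Assumptions 4.2 and 4.3, for every $\nu\in\mathbb R$,*

$$\mathbb P\big(\widehat W[X|Y]\le\nu\big)\le\exp\Big(-\frac{(\epsilon W_{\rm NN}(P,Q)-\nu)_+^2}{2s^2}\Big).\tag{5}$$

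### 4.3 Guarantees for CPD

**Theorem 4.7 (Main theorem).** *Under Assumptions 4.1–4.3, the following hold.*

*(i) Average run length. If $\gamma\ge\frac12$ and $\nu_t\ge\psi\big(\frac1{2\gamma}\big)$ for all $t$, then $\mathbb E_\infty[T]\ge\gamma$.*

*(ii) False alarm probability. If $\alpha\in(0,1)$ and $\nu_t\ge\psi\big(\frac{\alpha}{t(t+1)}\big)$ for all $t$, then $\mathbb P_\infty(T<\infty)\le\alpha$.*

*(iii) Detection delay. For any thresholds and any integer $1\le k\le m$,*

$$\mathbb P_\tau(D\ge k)\le\exp\Big(-\frac{\big(\frac kmW_{\rm NN}(P,Q)-\nu_{t_k}\big)_+^2}{2s^2}\Big).$$

**Remark 4.8 (Recovering the original statements).** Let $C_{n,m}=B(n^{-1/2}+m^{-1/2})$, so that $s\le C_{n,m}$. Theorem and corollary numbers in this remark refer to the WONDER paper, whose constant $c_{xy}$ equals $2s$.

- Its Theorems 4.9 and 4.10 use the threshold $C_{n,m}\big(C_d+3\sqrt{2\ln(3/\delta)}\big)$ at $\delta=\frac1{2\gamma}$ and $\delta=\frac{\alpha}{t(t+1)}$, respectively. This exceeds $\psi(\delta)$, so (i) and (ii) imply them.
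- Its Theorem 4.11 is (iii) with a further $C_{n,m}C_d$ subtracted inside the positive part, which weakens the bound.
- Its Theorem 4.5 and Corollary 4.6 follow from (4) and (3). Its Theorem 4.7 and Corollary 4.8 follow from (5) at $\nu=\epsilon W_{\rm NN}(P,Q)-s\sqrt{2\ln(1/\delta)}$, because the complexity terms they subtract are nonnegative.

## 5 Discussion

**Conclusion.** The network enters the analysis through a single recursion: one more layer at most doubles an exceedance probability and adds that of the linear class. This recursion replaces the peeling lemma and the contraction inequality. The proof also dispenses with the WONDER paper's passage through empirical complexities and with its two symmetrizations under the alternative.

**Limitations.** Like the original theorems, ours concern the exact supremum $g_t$ and do not cover its approximation by finitely many gradient steps. The counting argument uses positive homogeneity, so it does not replace contraction for general Lipschitz activations.

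## A Appendices

### A.1 Related work

Symmetrization with bounded differences is the standard treatment of empirical suprema (Bartlett & Mendelson, 2002). Gretton et al. (2012) apply it to kernel two-sample statistics, and Ji & Liang (2018) to neural-network distances. We use it in the same way. The upward bias of an empirical supremum, which gives Theorem 4.6, is a familiar consequence of Jensen's inequality. The union bounds over time in Theorem 4.7 come from the WONDER paper.

For norm-bounded networks, Neyshabur et al. (2015) applied contraction layer by layer and obtained a factor exponential in $d$. Golowich et al. (2018) reduced it to $\sqrt d$, and our passage from (1) to (2) ends with their exponential-moment calculation. Barron & Klusowski (2019), Sellke (2023) and Nakhleh & Nowak (2026) extend or refine that argument, still through contraction. Rescaling neurons into iterated convex hulls is the usual path-norm construction in this literature. Shamir (2026) avoids peeling by random compression, under additional operator-norm constraints and with a slower rate in the sample size.

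Lemma A.1 is an instance of the shifting method for set systems (Alon, 1983; Frankl, 1983). Like the proof of contraction, it treats one coordinate at a time. We know of no earlier use of it to compare network classes, and of no earlier statement of (1).

### A.2 Technical lemmas and proofs

The only general concentration tool needed is the bounded differences inequality, Theorem A.3.

#### A.2.1 Proofs for Section 4.1

Fix $u\in\mathbb R$. For $H\subseteq\mathbb R^N$, define

$$\pi(H)=\mathbb P\big(\langle\xi,\mathbf h\rangle>u\text{ for some }\mathbf h\in H\big),\qquad |H|=\{(|h_1|,\ldots,|h_N|):\mathbf h\in H\}.$$

Then $\pi$ is subadditive under unions, and $\pi(-H)=\pi(H)=\pi(\operatorname{conv}H)$.

**Lemma A.1.** *For every $H\subseteq\mathbb R^N$, we have $\pi(|H|)\le\pi(H)$.*

*Proof.* It suffices to take the absolute value in one coordinate $i$ and then repeat. Fix the other signs, put $b_{\mathbf h}=\sum_{j\ne i}\xi_jh_j$, and count the values of $\xi_i$ for which the level $u$ is exceeded.

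- If at least one value works after the replacement, then $b_{\mathbf h}+|h_i|>u$ for some $\mathbf h\in H$. So at least one worked before.
- If both values work after the replacement, then $b_{\mathbf h}-|h_i|>u$ for some $\mathbf h\in H$. So both worked before. ∎

*Proof of Proposition 4.4.* **The count.** Define

$$H_1=\{(\langle\mathbf w,\mathbf v_i\rangle)_{i\le N}:\|\mathbf w\|\le1\},\qquad H_{k+1}=\operatorname{conv}\big(H_1\cup|H_k|\cup-|H_k|\big).$$

Lemma A.1 gives $\pi(H_{k+1})\le\pi(H_1)+2\pi(H_k)$, so

$$\pi(H_d)\le(2^d-1)\,\pi(H_1)=(2^d-1)\,\mathbb P(V>u).$$

To obtain (1), it remains to check that $(f(\mathbf v_i))_{i\le N}\in MH_d$ for each $f\in\mathcal F_{\rm NN}$.

**The inclusion.** The sets $H_k$ are convex and symmetric. They increase with $k$, since $H_1\subseteq H_2$ and the recursion preserves inclusions. A homogeneous activation has the form

$$\sigma(z)=\beta_1z+\beta_2|z|,\qquad |\beta_1|+|\beta_2|=\max\{|\sigma(1)|,|\sigma(-1)|\}\le1.$$

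It therefore maps $H_k$ into $H_{k+1}$.

Identify each neuron with the vector of its pre-activation values at $\mathbf v_1,\ldots,\mathbf v_N$. We claim that for each layer $k$ there is a vector $\mathbf c\ge0$ with $\|\mathbf c\|\le M_1\cdots M_k$ such that neuron $j$ lies in $c_jH_k$. For $k=1$, take the row norms of $\mathbf W_1$. Given the claim for layer $k$, neuron $i$ of layer $k+1$ lies in $c_i'H_{k+1}$, where $c_i'=\sum_j|(\mathbf W_{k+1})_{ij}|\,c_j$. Cauchy–Schwarz gives $\|\mathbf c'\|\le M_{k+1}\|\mathbf c\|$, which completes the induction. The case $k=d$ proves (1).

**The mean.** We have $\mathbb EV\le(\mathbb EV^2)^{1/2}\le\rho$, and flipping $\xi_i$ changes $V$ by at most $2\|\mathbf v_i\|$. For $\lambda>0$, integrate (1) against $\lambda e^{\lambda u}\,du$ over $\mathbb R$. With Jensen's inequality and Theorem A.3, this gives

$$e^{\lambda\mathbb EZ}\le\mathbb Ee^{\lambda Z}\le2^d\,\mathbb Ee^{\lambda V}\le2^de^{\lambda\rho+\lambda^2\rho^2/2}.$$

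Taking $\lambda=\sqrt{2d\ln2}/\rho$ yields (2). ∎

#### A.2.2 Proofs for Section 4.2

List the entries of $X$ and then $Y$ as $\mathbf z_1,\ldots,\mathbf z_{n+m}$. Give them weights $a_i=1/n$ on $X$ and $a_i=-1/m$ on $Y$, so that

$$\widehat W=\sup_f\sum_ia_if(\mathbf z_i),\qquad\sum_ia_i=0,\qquad B^2\sum_ia_i^2=s^2.$$

By Assumptions 4.2 and 4.3, $\widehat W$ is continuous in the data, and replacing $\mathbf z_i$ changes it by at most $2B|a_i|$. Under either hypothesis, Theorem A.3 gives

$$\mathbb P\big(\pm(\widehat W-\mathbb E\widehat W)\ge x\big)\le e^{-x^2/(2s^2)},\qquad x\ge0.\tag{6}$$

So it is enough to bound the mean.

*Proof of Theorem 4.5.* Let $(\mathbf z_i')$ be an independent copy of the data. Since $\mathbb E\sum_ia_if(\mathbf z_i')=0$, Jensen's inequality gives

$$\begin{aligned}\mathbb E\widehat W&\le\mathbb E\sup_f\sum_ia_i\big(f(\mathbf z_i)-f(\mathbf z_i')\big)\\&=\mathbb E\sup_f\sum_i\xi_i|a_i|\big(f(\mathbf z_i)-f(\mathbf z_i')\big)\le2\,\mathbb E\sup_f\sum_i\xi_i|a_i|f(\mathbf z_i).\end{aligned}\tag{7}$$

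The equality comes from swapping $\mathbf z_i$ and $\mathbf z_i'$ whenever $\xi_i\ne\operatorname{sign}a_i$.

By homogeneity, $|a_i|f(\mathbf z_i)=f(|a_i|\mathbf z_i)$. Apply (2) conditionally on the data, with $\mathbf v_i=|a_i|\mathbf z_i$ and $\rho=s$. This gives $\mathbb E\widehat W\le sC_d$, and (6) proves (3).

For (4), let $F=\widehat W-2\hat{\mathcal R}_n-2\hat{\mathcal R}_m$. Splitting the last supremum in (7) between the two windows shows that $\mathbb EF\le0$. Replacing $\mathbf z_i$ changes $\widehat W$ and one of the two complexities by at most $2B|a_i|$ each, so it changes $F$ by at most $6B|a_i|$. Apply Theorem A.3 with $r=3s$. ∎

*Proof of Theorem 4.6.* We have

$$\mathbb E\widehat W\ge\sup_f\mathbb E\sum_ia_if(\mathbf z_i)=\epsilon W_{\rm NN}(P,Q).$$

If $\nu<\epsilon W_{\rm NN}(P,Q)$, apply the lower tail in (6). Otherwise the claimed bound equals 1. ∎

#### A.2.3 Proofs for Section 4.3

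*Proof of Theorem 4.7.* (i) By (3) and a union bound, $\mathbb P_\infty(T\le x)\le x/(2\gamma)$ for all real $x\ge0$. Hence

$$\mathbb E_\infty[T]\ge\int_0^{2\gamma}\Big(1-\frac x{2\gamma}\Big)\,dx=\gamma.$$

(ii) In the same way, $\mathbb P_\infty(T<\infty)\le\sum_{t\ge1}\frac{\alpha}{t(t+1)}=\alpha$.

(iii) The event $D\ge k$ implies $g_{t_k}\le\nu_{t_k}$. Apply (5) with $\epsilon=k/m$. ∎

### A.3 Additional result: logarithmic dependence on depth

Nothing above depends on this section. Ji & Liang (2018) ask whether the gap of $\sqrt d$ between their upper and lower bounds can be closed. Lemma A.1 reduces this factor in the Rademacher bound to order $\sqrt{\log d}$. The argument exploits the loss of norm across layers, an effect that Sellke (2023) and Shamir (2026) use in other ways.

**Proposition A.2.** *In the setting of Proposition 4.4, $\mathbb EZ\le5\rho\sqrt{\ln(6d)}$. Hence Theorems 4.5 and 4.7 also hold with $C_d$ replaced by $10M\sqrt{\ln(6d)}$.*

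The new constant is smaller than $C_d$ for $d\ge100$.

*Proof.* For $d=1$ we have $Z\le V$, so assume $d\ge2$. Rescale to $\rho=1$ and discard any zero $\mathbf v_i$. If none remain, then $Z=0$. Every $H_k$ lies in the unit ball of the norm $\|\mathbf h\|_*=\max_i|h_i|/\|\mathbf v_i\|$. Set

$$\eta=\frac1{6d},\qquad\kappa=2\sqrt{\ln(6d)},\qquad u=1+\kappa+\sqrt{2\ln(6d)}.$$

Theorem A.3 gives $\mathbb P(V+\kappa>u)\le\eta$. Consider the events

$$A_k=\Big\{\sup_{\mathbf h\in|H_k|}\langle\xi,\mathbf h\rangle>u\Big\},\qquad E_k=\Big\{\sup_{\mathbf h\in|H_k|}\big(\langle\xi,\mathbf h\rangle+\kappa\|\mathbf h\|_*\big)>u\Big\}.$$

By convexity, neither changes if $|H_k|$ is replaced by its convex hull.

**First step: if $\mathbb P(E_k)\le\frac12$, then $\mathbb P(A_k)\le2\eta$.** We may assume that $A_k$ is nonempty. Let

$$\phi(\xi)=\min_{\xi'\in A_k}\sum_i\|\mathbf v_i\|\,|\xi_i-\xi_i'|.$$

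Then $\phi=0$ on $A_k$. If $\phi(\xi)\le\kappa$, some $\xi'\in A_k$ satisfies $\langle\xi',\mathbf h\rangle\le\langle\xi,\mathbf h\rangle+\kappa\|\mathbf h\|_*$ for all $\mathbf h$, so $\xi\in E_k$. Flipping $\xi_i$ changes $\phi$ by at most $2\|\mathbf v_i\|$. Thus, for $\lambda>0$, Theorem A.3 gives

$$\mathbb P(A_k)\cdot\tfrac12e^{\lambda\kappa}\le\mathbb Ee^{-\lambda\phi}\,\mathbb Ee^{\lambda\phi}\le e^{\lambda^2}.$$

Take $\lambda=\kappa/2$.

**Second step: $\mathbb P(E_{k+1})\le\eta+\mathbb P(E_k)+\mathbb P(A_k)$.** Each element of $H_{k+1}$ can be written as

$$\mathbf h=\theta_0\mathbf h^0+\theta_+\mathbf h^+-\theta_-\mathbf h^-,\qquad\mathbf h^0\in H_1,\quad\mathbf h^\pm\in\operatorname{conv}|H_k|,$$

with nonnegative weights summing to 1. Let $S$ consist of the elements having such a representation with $\theta_+\|\mathbf h^+\|_*\ge\theta_-\|\mathbf h^-\|_*$. Then $H_{k+1}=S\cup-S$, so $|H_{k+1}|=|S|$.

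For $\mathbf h\in S$, the nonnegativity of $\mathbf h^\pm$ gives $\|\theta_+\mathbf h^+-\theta_-\mathbf h^-\|_*\le\theta_+\|\mathbf h^+\|_*$. Therefore

$$\langle\xi,\mathbf h\rangle+\kappa\|\mathbf h\|_*\le\theta_0(V+\kappa)+\theta_+\big(\langle\xi,\mathbf h^+\rangle+\kappa\|\mathbf h^+\|_*\big)+\theta_-\langle-\xi,\mathbf h^-\rangle.$$

The left side can exceed $u$ only if $V+\kappa>u$, or $\xi\in E_k$, or $-\xi\in A_k$.

The proof of Lemma A.1 remains valid with $\kappa\|\mathbf h\|_*$ added to $b_{\mathbf h}$, because this norm ignores signs. Applying it to $S$ proves the second step. Applying it to $H_1$ gives $\mathbb P(E_1)\le\eta$.

**Conclusion.** By induction, $\mathbb P(E_k)\le3k\eta\le\frac12$ and $\mathbb P(A_k)\le2\eta$ for all $k\le d$. Hence

$$\pi(H_d)\le\eta+2\,\mathbb P(A_{d-1})\le5\eta<\tfrac12.$$

The variable $Z'=\sup_{\mathbf h\in H_d}\langle\xi,\mathbf h\rangle$ dominates $Z$, has differences at most $2\|\mathbf v_i\|$, and satisfies $\mathbb P(Z'\le u)>\frac12$. The lower tail in Theorem A.3 now gives, for $d\ge2$,

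$$\mathbb EZ\le\mathbb EZ'\le u+\sqrt{2\ln2}\le5\sqrt{\ln(6d)}.$$

Using this bound in place of (2) after (7) proves the last assertion. ∎

### A.4 External statements

We recall the bounded differences inequality (McDiarmid, 1989; Boucheron et al., 2013, Section 6.1) with its standard proof.

**Theorem A.3.** *Let $F$ be a measurable function of finitely many independent variables. Suppose that replacing the $i$-th variable changes $F$ by at most $2r_i$, and that $\sum_ir_i^2\le r^2$ with $r>0$. Then, for all $\lambda\in\mathbb R$ and $x\ge0$,*

$$\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{\lambda^2r^2/2},\qquad\mathbb P\big(\pm(F-\mathbb EF)\ge x\big)\le e^{-x^2/(2r^2)}.$$

*Proof.* Reveal the variables in order. Given the past, the $i$-th increment of the conditional mean of $F$ is centered and lies in an interval of length $2r_i$. The second derivative of its log moment generating function is the variance of a law on that interval, so it is at most $r_i^2$. The conditional moment generating function is therefore at most $e^{\lambda^2r_i^2/2}$. Iterated conditioning gives the first inequality. Markov's inequality with $\lambda=\pm x/r^2$ gives the second. ∎
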